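# SPARSE NORMAL MATRICES IN FOURIER COMPRESSED SENSING NEED SMALL CO-PRIME FACTORS OF THE SIGNAL LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative compressed sensing reconstruction is cheap when the normal matrix $\mathbf A^H\mathbf A$ is sparse. Ong, Heckel and Ramchandran obtain such matrices by FFAST sampling, which requires the signal length $n$ to have small co-prime factors. We prove that no other choice of frequencies and weights avoids this requirement. Suppose that $\mathbf A$ consists of at most $n/2$ arbitrarily scaled rows of the Fourier matrix, determines all $s$-sparse signals, and has $\Delta$ non-zeros per row of $\mathbf A^H\mathbf A$. Then $n$ has pairwise co-prime divisors, each at most $\Delta^{O(1)}$, whose product exceeds $2s$. When $n$ is a power of two this gives $\Delta\ge s^{\Omega(1)}$, whereas earlier root-counting arguments give $\Omega(\log s)$. For every $n$, FFAST sampling with noiseless $\ell_1$-minimization matches our bound up to polynomial changes in $\Delta$ and $s$. The main tool extends Chebotarev's theorem to prime powers $q$: a complex polynomial with $t$ terms has at most $t^{O_\varepsilon(1)}q^\varepsilon$ zeros among the $q$-th roots of unity, apart from non-trivial cosets on which it vanishes.

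***Index Terms***— Compressed sensing, FFAST, Normal matrix, Lower bounds, Sparse polynomials

## 1. INTRODUCTION

In Fourier imaging, first-order solvers for the LASSO spend most of their time multiplying by the normal matrix $\mathbf A^H\mathbf A$. Ong, Heckel and Ramchandran [1] observed that the FFAST sampling pattern of Pawar and Ramchandran [2] makes this matrix sparse, so that no FFT is needed inside the iteration. The pattern is built from pairwise co-prime divisors of the signal length $n$. Such designs are limited by the number of prime factors of $n$ (see, e.g., [3]), and the most common lengths, the powers of two, have only one.

It is not evident that this limitation applies to other designs. One may sample any set of frequencies. One may also rescale the measurements, which loses no information and can turn a full normal matrix into a sparse one. In this paper, we show that the limitation applies to every system that undersamples by a factor of at least two.

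The underlying question is where a polynomial with $t$ terms can vanish on the $n$-th roots of unity. For prime $n$, Chebotarev's theorem allows at most $t-1$ zeros unless the polynomial vanishes on all of them [4]. For powers of two, a binomial can vanish on half of the roots, and the uncertainty principles of [5, 6] do not locate the zeros. Alexeev, Cahill and Mixon [7, Thm. 9] extend Chebotarev's theorem to prime powers for sets that are equidistributed modulo every divisor, but a dense set need not contain a large set of this kind.

For arbitrary zero sets, Evertse [8] bounds the number of non-degenerate solutions by $\exp(O(t^2\log t))$. Kelley [9, Thm. 2.3], building on Canetti et al. [10], bounds the number of zeros by $2n(H/n)^{1/(t-1)}$, where $H$ is the size of the largest coset of zeros. His result is stated for finite fields, and its proof also applies to complex roots of unity. It shows that recovering all $s$-sparse signals needs $\Omega(\log s)$ non-zeros per row. Both counting bounds become trivial when $t$ is of order $\log n$.

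We prove a bound that stays non-trivial until $t$ is a power of $n$, for every prime power $n$. From it we deduce, for all lengths, that a sampling pattern with a sparse normal matrix is nearly periodic, and that the period is a product of small co-prime factors. The proof uses a $p$-adic valuation, as proofs of Chebotarev's theorem do. It also borrows the heavy–light decomposition of Sleator and Tarjan [11] and the $\lambda$-invariant of Iwasawa theory [12].

## 2. FOURIER SENSING SYSTEMS

Let $W_n=e^{-\imath2\pi/n}$. A *Fourier sensing system* is a matrix $\mathbf A\in\mathbb C^{m\times n}$, $m\ge1$, with entries
$$[\mathbf A]_{ik}=\alpha_iW_n^{\xi_ik}.$$
The frequencies $\xi_i\in\mathbb Z_n$ may repeat, and the weights $\alpha_i$ are arbitrary non-zero complex numbers. With $w(\xi)=\sum_{i:\xi_i=\xi}|\alpha_i|^2$ we have
$$[\mathbf A^H\mathbf A]_{kl}=\sum_{\xi}w(\xi)W_n^{\xi(l-k)}.$$
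The *row sparsity* $\Delta$ of $\mathbf A^H\mathbf A$ is thus the number of non-zero Fourier coefficients of $w$. The zeros of $w$ are the unsampled frequencies.

A *FFAST system* has pairwise co-prime factors $P_1,\dots,P_T$ dividing $n$, with $T\ge1$, and delays $d_1,\dots,d_D$. Its stage $\mathbf A_\tau$ samples the classes $d_1,\dots,d_D$ modulo $P_\tau$ with equal weights.

The difficulty of our problem comes from the weights. If all $\alpha_i=1$, Galois conjugation shows that the Fourier support of $w$ is invariant under the units of $\mathbb Z_n$, and periodicity follows at once. Weights destroy this symmetry. For example, for even $n\ge4$, the non-zero even frequencies give $\Delta=n$ with equal weights, but $\Delta\le6$ when $w(\xi)=1-\cos(2\pi\xi/n)$ on those frequencies.

We measure the supply of co-prime factors by
$$L(n,Q)=\gcd\big(n,\operatorname{lcm}(1,\dots,\lfloor Q\rfloor)\big).$$
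This is the largest product of pairwise co-prime divisors of $n$ that are each at most $Q$. For $k<n$, let $Q(n,k)$ be the least integer $Q$ with $L(n,Q)>k$.

## 3. MAIN RESULTS

We first record what FFAST sampling achieves.

**Proposition 1.** *There is a numerical constant $c_0$ with the following property. If $c_0s^9<n$, there is a FFAST system with $m\le n/2$ and*
$$\Delta\le Q(n,c_0s^9)^{10}$$
*for which $\ell_1$-minimization recovers every $s$-sparse signal from noiseless measurements.*

Our main result is a converse, valid for every decoder.

**Theorem 1.** *There is a numerical constant $C$ such that the following holds for every $n$ and every Fourier sensing system with row sparsity $\Delta$.*

*(a) Let $0<\delta\le1/2$ and $Q\ge(\Delta/\delta)^C$. All but at most $\delta n$ of the unsampled frequencies lie in residue classes modulo $L(n,Q)$ that contain no sample.*

*(b) If $m\le n/2$, then $\mathbf A$ has a null vector with exactly $L(n,\Delta^{3C})$ non-zero entries. If moreover $\mathbf A$ is injective on $s$-sparse signals, then*
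$$\Delta\ge Q(n,2s)^{1/(3C)}.$$

If $n$ has $\omega$ distinct prime factors, then $L(n,Q)\le Q^\omega$, and (b) gives
$$\Delta\ge(2s)^{1/(3C\omega)}.$$
For a power of two and $s=n^{\Omega(1)}$, the normal matrix therefore has $n^{1+\Omega(1)}$ non-zeros, which is polynomially more than the cost of an FFT.

Together, the two results show that FFAST is universal up to polynomial losses. If any system with $m\le n/2$ determines all $s$-sparse signals, and $2s\ge c_0$, then a FFAST system of the same length recovers all $\lfloor(2s/c_0)^{1/9}\rfloor$-sparse signals with row sparsity at most $\Delta^{30C}$.

Theorem 1 also restricts the random signal model of [1].

**Corollary 1.** *Let $\mathbf A$ be a Fourier sensing system with $m\le n/2$. Let $\mathbf x$ have a uniformly random support of size $s$. Let its signs be independent of each other, of the support and of the magnitudes, and uniform on $\{\pm1\}$ or on the unit circle. If noiseless $\ell_1$-minimization recovers $\mathbf x$ with probability at least $1-2n^{-4}$, then*
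$$L(n,\Delta^{3C})\ge\min\left\{\frac s2,\ \frac{2\log n}{\log(2n/s)}\right\}.$$

For $s=\Theta(n/\log^4n)$, this forces $\Delta\to\infty$ for all lengths, and $\Delta\ge(\log n)^{\Omega(1)}$ for powers of two. Since $m\ge n/\Delta$ by [5], no system with $m\le n/2$ has both the $O(n)$ non-zeros behind [1, Prop. 1] and the guarantee of [1, Thm. 1]. This does not contradict [1], where bounded factors together with $\log^2n$ delays give $m>n$.

Theorem 1 rests on the following result about polynomials.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ with the following property. Let $q=p^j$ with $p$ prime and $j\ge1$, and let $F\in\mathbb C[X]$ have at most $t$ terms. Call a $q$-th root of unity $\zeta$ an isolated zero if $F(\zeta)=0$ and $F(\eta\zeta)\ne0$ for some $p$-th root of unity $\eta$. Then $F$ has at most $t^{C_\varepsilon}q^\varepsilon$ isolated zeros.*

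Our exponents are large and we have not optimized them. The lower bounds count non-zeros of $\mathbf A^H\mathbf A$, and do not bound the cost of applying it in a factored form.

## 4. PROOF OF PROPOSITION 1

Let $c_0\ge2^9$, $Q=Q(n,c_0s^9)$ and $L=L(n,Q)>c_0s^9$. The number $L$ is a product of at most $Q$ pairwise co-prime prime powers, each at most $Q$. If $L<Q^4$, take the single factor $P_1=L$. Otherwise, group the prime powers greedily into products in $[Q^4,Q^5)$, and merge the remainder into the last group.

In both cases $\prod_\tau P_\tau=L$, and $P=\min_\tau P_\tau$ satisfies
$$T\le\min\{Q,P^{1/4}\},\qquad P_\tau\le\min\{Q^9,P^{9/4}\}.$$
Since $L\le Q!$, we can make $P$ as large as needed by increasing $c_0$.

Take $D=\lfloor P/(2T)\rfloor\ge P^{3/4}/4$ delays. Then $m\le nDT/P\le n/2$ and $\Delta\le\sum_\tau P_\tau\le Q^{10}$. Put
$$\phi_\tau(k)=\frac1D\sum_{i=1}^DW_{P_\tau}^{kd_i},\qquad 0<k<P_\tau.$$
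For independent uniform delays modulo $L$, Hoeffding's inequality bounds the probability of $|\phi_\tau(k)|>P^{-1/4}$ by $4\exp(-P^{1/4}/16)$. There are at most $P^{5/2}$ pairs $(\tau,k)$, so some choice of delays avoids all these events.

Let $\mathbf z\ne0$ be a null vector. The equation $\mathbf A_\tau^H\mathbf A_\tau\mathbf z=0$ reads
$$z_i=-\sum_{0<k<P_\tau}\phi_\tau(k)z_{i+kn/P_\tau}.$$
Apply it for $\tau=1,\dots,T$ in turn. The offsets $\sum_\tau k_\tau n/P_\tau$ are distinct modulo $n$ by co-primality, so
$$\|\mathbf z\|_\infty\le P^{-T/4}\|\mathbf z\|_1\le L^{-1/9}\|\mathbf z\|_1<\|\mathbf z\|_1/(2s).$$
Any $s$ entries of $\mathbf z$ thus carry less than half of its $\ell_1$ norm. This null space property implies recovery of all $s$-sparse signals [13, Thm. 4.5]. □

## 5. PROOF OF THEOREM 1

In this section we assume Theorem 2.

### 5.1. Proof of part (a)

Write $w(x)=\sum_{k\in S}c_kW_n^{kx}$ with $|S|=\Delta$. For $N\mid n$, partition $S$ into *$N$-clusters*, placing $k$ and $k'$ together when $n\mid N(k-k')$. Let $M(N)$ be the number of clusters. Choosing one $k_\Gamma$ in each cluster $\Gamma$ gives
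$$w(x)=\sum_\Gamma W_n^{k_\Gamma x}g_\Gamma(x),$$
where $g_\Gamma$ is $N$-periodic and has $|\Gamma|$ terms. The characters $W_n^{k_\Gamma x}$ are distinct on $N\mathbb Z$. Hence $w$ vanishes on $x+N\mathbb Z$ exactly when all $g_\Gamma(x)=0$.

Descend from $n$ to $L(n,Q)$ by removing one prime factor at a time. Consider a step from $N$ to $N'=N/p$, and let $q=p^j$ be the exact power of $p$ in $N$. Then $q>Q$, and no $q$ occurs in two steps.

Say that $x$ is *lost* at this step if $w$ vanishes on $x+N\mathbb Z$ but not on all of $x+N'\mathbb Z$. In that case some $g_\Gamma$ vanishes at $x$ but not on all of $x+N'\mathbb Z$. Every exceptional frequency in (a) is lost at some step, so it suffices to bound the fraction lost.

Suppose $j\ge2$, and fix $x$ modulo $N/q$. By the Chinese remainder theorem, $g_\Gamma$ becomes a polynomial with at most $|\Gamma|$ terms on the $q$-th roots of unity, and $x$ is an isolated zero of it. With $C'=C_{1/4}$, Theorem 2 bounds the fraction lost by
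$$\sum_\Gamma|\Gamma|^{C'}q^{-3/4}\le\Delta^{C'}q^{-3/4}.$$
There are $O(\sqrt y)$ prime powers up to $y$ with $j\ge2$. These steps therefore lose $O(\Delta^{C'}Q^{-1/4})$ in total.

Suppose $j=1$. If $\Gamma$ consists of $M_\Gamma$ $N'$-clusters, then $y\mapsto g_\Gamma(x+N'y)$ is a combination of at most $M_\Gamma$ characters modulo $p$. By Chebotarev's theorem, it vanishes identically or has at most $M_\Gamma-1$ zeros. The fraction lost is at most $(M(N')-M(N))/p$. Since $M$ never decreases during the descent and $p>Q$, these steps lose at most $\Delta/Q$ in total.

The sum of the two losses is at most $\delta$ when $Q\ge(\Delta/\delta)^C$ and $C$ is large enough. □

### 5.2. Proof of part (b) and Corollary 1

If $m\le n/2$, then $w$ is non-zero and has at least $n/2$ zeros, so $\Delta\ge2$. Apply (a) with $\delta=1/4$ and $Q=\Delta^{3C}\ge(4\Delta)^C$. Some class $d$ modulo $L=L(n,Q)$ contains no sample.

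Define $z_{kn/L}=W_L^{-dk}$ for $0\le k<L$, and let all other entries be zero. The Fourier transform of $\mathbf z$ is supported on that class, so $\mathbf{Az}=0$. Injectivity on $s$-sparse signals forces $L>2s$, which proves (b).

For the corollary, assume $L\le s/2$. The support of $\mathbf x$ contains that of $\mathbf z$ with probability at least $(s/2n)^L$. On this event, differentiating $\|\mathbf x+\alpha\mathbf z\|_1$ at $\alpha=0$, for complex $\alpha$, shows that $\mathbf x$ is a minimizer only if $\sum_k\overline{\operatorname{sgn}(x_k)}z_k=0$. This has conditional probability at most $1/2$. Hence $(s/2n)^L\le4n^{-4}\le n^{-2}$, as required. □

## 6. PROOF OF THEOREM 2

We count the residue classes on which the polynomial is not nearly constant in the $p$-adic sense. We bound this count in terms of the corresponding counts for pieces of the polynomial, and then recurse.

### 6.1. Flat and rough classes

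Extend the $p$-adic valuation to a valuation $v$ on $\mathbb C$ with $v(p)=1$. Let $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$. Put $\zeta_j=e^{\imath2\pi/p^j}$. Every root of unity $\eta$ of order $p^j$, $j\ge1$, satisfies
$$v(\eta-1)=\rho_j:=\frac1{p^{j-1}(p-1)}.$$

A *sum of level $j$* is a function $f(x)=\sum_{0\le k<p^j}c_k\zeta_j^{kx}$ on $\mathbb Z$. The level is part of the data, and $|f|$ denotes the number of terms. For $j\ge1$, sorting the exponents modulo $p$ gives
$$f=\sum_{u=0}^{p-1}\tilde f_u,\qquad\tilde f_u(x)=\zeta_j^{ux}f_u(x).$$
The sums $f_u$ have level $j-1$ and are called the *parts* of $f$.

A *class of depth $a$* is a residue class $b$ modulo $p^a$. Its *children* are its $p$ subclasses of depth $a+1$. For $a<j$ put
$$\nabla f(x)=f(x+p^a)-f(x),\quad\beta=\zeta_{j-a}-1,\quad\rho=v(\beta),\quad\theta=\nabla/\beta.$$
The character $\zeta_j^{kx}$ is an eigenfunction of $\theta$, with eigenvalue $\gamma_k=(\zeta_{j-a}^k-1)/\beta\in k+\beta\mathcal O$. Define
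$$v_b(f)=\min_{x\in b}v(f(x)),\qquad v_b^*(f)=\min_{k\ge0}v_b(\theta^kf).$$
The second minimum exists because $\theta$ satisfies a monic polynomial over $\mathcal O$. The *defect* is
$$\operatorname{def}_bf=\big(v_b(f)-v_b^*(f)\big)/\rho.$$
We set it to $0$ if $a\ge j$ or if $f$ vanishes on $b$. The class is *flat* for $f$ if the defect is less than $1$, and *rough* otherwise. For $a<j$, the definition gives
$$v_b(\nabla^kf)\ge v_b(f)+(k-\operatorname{def}_bf)\rho.\tag1$$

**Lemma 1.** *Let $b$ have depth $a<j$, and suppose $f$ is not identically zero on $b$.*

*(a) Subclasses $b'$ of depth less than $j$ satisfy $v_{b'}^*(f)\ge v_b^*(f)$. For $x,x'\in b$,*
$$v(f(x)-f(x'))\ge v_b^*(f)+v(\zeta_j^x-\zeta_j^{x'}).$$

*(b) If $\operatorname{def}_bf<p$, all but at most $\operatorname{def}_bf$ children $b'$ satisfy $v_{b'}(f)=v_b(f)$ and $\operatorname{def}_{b'}f\le(\operatorname{def}_bf)/p$. If $b$ is flat, then $f$ has no zero on $b$ and $f(x)/f(x')\in1+\mathfrak m$ for $x,x'\in b$.*

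*(c) $\operatorname{def}_bf\le|f|-1$.*

*Proof.* (a) If $a+1<j$, the operator for depth $a+1$ is $\theta'=((1+\beta\theta)^p-1)/\beta'$, where $v(\beta')=p\rho$. Since $1+\rho\ge p\rho$, we have $\theta'\in\mathcal O[\theta]$. This gives the first claim.

For the second, we may assume that $p^{a'}$ exactly divides $x-x'$ with $a'<j$. Up to sign, $f(x)-f(x')$ is a sum of differences with step $p^{a'}$. By the first claim, each has valuation at least $v_b^*(f)+\rho_{j-a'}$.

(b) Scale so that $v_b(f)=0$, and fix $x_0\in b$. For $y\ge0$,
$$f(x_0+yp^a)=\sum_k\binom yk\nabla^kf(x_0).$$
By (1), this reduces modulo $\mathfrak m$ to a non-zero polynomial in $y\bmod p$ of degree at most $\operatorname{def}_bf$. On a child where the polynomial does not vanish, $v_{b'}(f)=0$, and (a) gives the bound on the defect. If $b$ is flat, the polynomial is constant.

(c) A monic polynomial in $\mathcal O[\theta]$ of degree $|f|$ annihilates $f$. The minimum defining $v_b^*(f)$ is therefore attained at some $k<|f|$, and $v_b(\theta^kf)\ge v_b(f)-k\rho$. □

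In particular, a class $l$ generations below a flat class has defect less than $p^{-l}$, and the parent of a rough class is rough.

### 6.2. From the parts to the sum

**Lemma 2.** *Let $f$ have level $j$ and let $b$ have depth $a<j$. For each $u$:*

*(a) $v_b^*(f)\le v_b(f_u)$.*

*(b) For $k\ge1$,*
$$v_b\big((\theta-\gamma_u)^k\tilde f_u\big)\ge v_b(f_u)+\big(k(p-1)-p\operatorname{def}_bf_u\big)\rho.$$

*(c) If $\operatorname{def}_bf_u<p^{-2}$ and $F\in\mathcal O[X]$, then*
$$v_b\big(F(\theta)\tilde f_u-F(u)\tilde f_u\big)\ge v_b(f_u)+\rho/2.$$

*Proof.* (a) The monic polynomials $\prod_{k\equiv u\ (p)}(X-\gamma_k)$ are pairwise co-prime modulo $\mathfrak m$, so their resultants are units. Hence some element of $\mathcal O[\theta]$ maps $f$ to $\tilde f_u$.

(b) We have $(\theta-\gamma_u)^k\tilde f_u=\zeta_{j-a}^{uk}\zeta_j^{ux}\beta^{-k}\nabla^kf_u$. This vanishes if $a=j-1$. Otherwise apply (1) to $f_u$, for which $\rho$ is replaced by $p\rho$.

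(c) Expand $F$ about $\gamma_u$. Use (b), the inequality $p-1-1/p\ge1/2$, and $F(\gamma_u)\equiv F(u)\pmod\beta$. □

**Lemma 3.** *If all parts of $f$ have defect less than $1/p$ on $b$, then at each depth at most $p-1$ subclasses of $b$ are rough for $f$.*

*Proof.* It suffices to consider a depth $a'$ with $a<a'<j$. We may assume that some part is non-zero on $b$, and scale so that $\min_uv_b(f_u)=0$. Lemma 2(b) gives $v_b^*(f)\ge0$.

By Lemma 1(b), each $f_u$ reduces modulo $\mathfrak m$ to a constant $\bar c_u$ on $b$. The polynomial $\sum_u\bar c_uY^u$ is non-zero, so $\sum_u\bar c_u\binom uk\ne0$ for some $k\le p-1$.

Take $x_0,\dots,x_k\in b$ in distinct classes of depth $a'$, and put $y_i=\zeta_j^{x_i}$. With $\rho'=\rho_{j-a'}$, distinct nodes satisfy $\rho\le v(y_i-y_l)\le\rho'/p$. Since $v_b^*(f_u)>-\rho$ and $v(y_i^p-y_l^p)\ge p\,v(y_i-y_l)$, Lemma 1(a) gives
$$v(f_u(x_i)-f_u(x_l))>-\rho+p\,v(y_i-y_l).$$

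Regard the values at $x_i$ as data at the nodes $y_i$. Consider any $r+1$ nodes, $1\le r\le k$, and let $\mu$ be the least valuation of their differences. We claim that the divided difference of $f_u$ on them has valuation greater than $-\rho+(p-r)\mu$. The case $r=1$ is the last display. For the induction step, use the recursion for divided differences, dividing by a difference of valuation $\mu$. Since $\mu\ge\rho$ and $r\le p-1$, all these divided differences lie in $\mathfrak m$.

Divided differences of $Y^u$ lie in $\mathcal O$, and the $k$-th one is congruent to $\binom uk$. By Leibniz's rule,
$$\sum_i\frac{f(x_i)}{\prod_{l\ne i}(y_i-y_l)}\equiv\sum_u\bar c_u\binom uk\ne0\pmod{\mathfrak m}.$$
Some $i$ therefore has $v(f(x_i))\le k\rho'/p<\rho'$. On the class of $x_i$ we also have $v^*(f)\ge0$, so this class is flat. Hence no $k+1$ classes of depth $a'$ are all rough. □

### 6.3. Several levels at once

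Fix $0<\varepsilon<1$ and a positive integer $K$, to be chosen in terms of $\varepsilon$ only. Put
$$c=\varepsilon/(6K),\qquad h=\lfloor p^c\rfloor.$$
Among the parts of a sum $g$, designate $h$ with the most terms as *heavy* and the others as *light*. A light part has at most $|g|/(h+1)\le p^{-c}|g|$ terms.

Let $f$ have level $j\ge1$ and put $K'=\min\{K,j\}$. Let $\mathcal H_0=\{f\}$, and let $\mathcal H_{i+1}$ list the heavy parts of the members of $\mathcal H_i$. We use the following terms.

- The *inner sums* are the members of $\mathcal H_i$ for $i<K'$.
- The *inputs* are the members of $\mathcal H_{K'}$ and the light parts of the inner sums. They partition the terms of $f$.
- For an inner sum $g$, put $\Pi(X)=\prod_{u\text{ heavy}}(X-u)$. Its *auxiliary sums*, of the same level as $g$, are
$$g^{(e)}=\sum_{u\text{ light}}\Pi(u)^e\tilde g_u,\qquad1\le e\le p-1.$$
- A class is *settled* if all inputs and auxiliary sums have defect less than $p^{-2}$ on it. Subclasses of a settled class are settled.

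Multiplying $f$ by a character changes no defect, since conjugation by a character preserves $\mathcal O[\theta]$. When $h=1$, we do this beforehand so that the heavy part of every inner sum has index $u=0$.

Let $b$ be settled, and let $g$ be an inner sum whose level exceeds the depth of $b$. Put $\ell=\min_{u\text{ light}}v_b(g_u)$. For light $u$, the number $\Pi(u)$ is a unit, so Lemma 2(a) gives $v_b^*(g^{(e)})\le\ell$. If $\ell$ is finite, the bound on the defect and Lemma 1(b) give
$$v(g^{(e)}(x))<\ell+\rho/4\qquad\text{for all }x\in b,\tag2$$
where $\rho$ refers to the level of $g$.

**Lemma 4.** *If $h\ge2$, a settled class has at most $p^{\varepsilon/2}$ children that are rough for $f$.*

*Proof.* Here $p\ge2^6$, and $(3h)^K\le h^{3K}\le p^{\varepsilon/2}\le p-2$. We show by downward induction on $i$ that the members of $\mathcal H_i$ have defect at most $(3h)^{K'-i}$ on the settled class $b$. Lemma 1(b) then finishes the proof. The case $i=K'$ holds because $b$ is settled.

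Let $g$ be an inner sum whose heavy parts have defect at most $k$, for an integer $1\le k\le p-2$. We may assume $\operatorname{def}_bg>0$. Put $v^*=v_b^*(g)$, so that $v_b(g_u)\ge v^*$ for all $u$ by Lemma 2(a). Define
$$R(X)=\prod_{u\text{ heavy}}(X-\gamma_u)^{k+1},\qquad M=\deg R=h(k+1).$$
Since $(k+1)(p-1)-pk\ge1$, Lemma 2(b) gives, for heavy $u$ and every $F\in\mathcal O[X]$,
$$v_b\big((FR)(\theta)\tilde g_u\big)\ge v^*+\rho.$$

Suppose $\ell>v^*$. Applying Lemma 2(c) to the light parts, we get $v_b((FR)(\theta)g)>v^*$ for every $F$. Division by the monic polynomial $R$ shows that the minimum defining $v^*$ is attained at a power of $\theta$ below $M$. Hence $\operatorname{def}_bg<M$.

Suppose $\ell=v^*$. Since $R(u)\equiv\Pi(u)^{k+1}\pmod\beta$, Lemma 2(c) gives
$$v_b\big(R(\theta)g-g^{(k+1)}\big)\ge v^*+\rho/2.$$
By (2),
$$v_b(g)-M\rho\le v_b(R(\theta)g)<v^*+\rho/4.$$
In both cases $\operatorname{def}_bg\le M+1\le3hk$. □

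**Lemma 5.** *If $h=1$, then at each depth at most $pK^2$ subclasses of a settled class are rough for $f$.*

*Proof.* Let $b=x_0+p^a\mathbb Z$ be settled, with $a<j$. Put $j_0=j-K'$, and $r_i=\rho_{i-a}$ for $i>a$. For the inner sum of level $i$, let $G_i$ be the sum of its light terms, let $G_i^{(e)}$ be its auxiliary sums, and let $\ell_i$ be its value of $\ell$. Here $\Pi(X)=X$.

Let $I$ be the set of these levels $i$ with $i>a$ and $\ell_i<\infty$. On $b$,
$$f=g+\sum_{i\in I}G_i.$$
The function $g$ is constant if $j_0\le a$. Otherwise it is the heavy input of level $j_0$. In that case, $r_{j_0}\ge2r_i$ for $i>j_0$ and $\operatorname{def}_bg<1/4$, so
$$v_b^*(g)+\lambda r_{j_0}\ge v_b(g)+(\lambda+\tfrac12)r_i\qquad(\lambda\ge1,\ i>j_0).\tag3$$
Also $v_b^*(G_i)\ge\ell_i$ by Lemma 2(c).

Suppose $v_b(g)<\ell_i$ for all $i\in I$. Then $v_b(f)=v_b(g)$, and these estimates give $v_b(\nabla^kf)\ge v_b(f)+kr_j$ for all $k$. So $b$ is flat and we are done. We may therefore fix $i_0\in I$ with $\ell_{i_0}\le v_b(g)$.

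Fix a depth $a+l<j$, with $l\ge1$, at which $b$ has a rough subclass. Put
$$\psi=\min_{i\in I,\ i>a+l}(\ell_i+p^lr_i).$$

*Step 1: $f$ has valuation at least $\psi$ on each rough subclass $b'$ of this depth.* Let $\nabla'$ be the difference operator with step $p^{a+l}$. It annihilates sums of level at most $a+l$. By Lemma 1(a), for $k\ge1$,
$$v_{b'}(\nabla'^kf)\ge\min_{i\in I,\ i>a+l}(\ell_i+kp^lr_i).$$
Indeed, if $g$ is not annihilated, then $i_0>j_0>a+l$, and by (3) its contribution is at least the term with index $i_0$.

Since $b'$ is rough, the minimum defining $v_{b'}^*(f)$ is attained at some $k\ge1$. As $r_i\ge r_j$, we obtain $v_{b'}^*(f)\ge\psi-p^lr_j$. Roughness now gives $v_{b'}(f)\ge\psi$. In particular $\psi$ is finite.

*Step 2: most integer difference operators give valuation below $\psi$.* Put $\omega_\nu=(1+X)^{p^\nu}-1$. Say that $\Lambda\in\mathbb Z[X]$ has *order* $\lambda$, where $p^\nu\le\lambda<p^{\nu+1}$, if $\omega_\nu$ divides $\Lambda$ and the lowest non-zero term of $\Lambda$ modulo $p$ is $\alpha X^\lambda$. Then $\Lambda(\nabla)$ annihilates sums of level at most $a+\nu$.

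For $i>a+\nu$ and $\beta=\zeta_{i-a}-1$, we have
$$\Lambda(\beta X)\in\beta^\lambda\big(\alpha X^\lambda+\beta\mathcal O[X]\big).\tag4$$
To see this, write $\Lambda=\omega_\nu\Lambda'$ and $\lambda'=\lambda-p^\nu$. Both $p^\nu r_i$ and $(\lambda'+1)r_i$ are at most $1=v(p)$. Since $\omega_\nu\in X^{p^\nu}+pX\mathbb Z[X]$, it follows that
$$\omega_\nu(\beta X)\equiv(\beta X)^{p^\nu}\pmod{\beta^{p^\nu+1}},\qquad\Lambda'(\beta X)\equiv\alpha(\beta X)^{\lambda'}\pmod{\beta^{\lambda'+1}}.$$
Multiplying gives (4).

Choose $e\in\{1,\dots,p-1\}$ with $e\equiv\lambda\pmod{p-1}$, so that $u^\lambda\equiv u^e\pmod p$. Put $\ell_{i,e}=v(G_i^{(e)}(x_0))$. By (2), $\ell_{i,e}<\ell_i+r_i/4$. Hence (4) and Lemma 2(c) give
$$v\big(\Lambda(\nabla)G_i(x_0)\big)=\ell_{i,e}+\lambda r_i\qquad(i\in I,\ i>a+\nu).$$
By (3) and (4), $\Lambda(\nabla)g(x_0)$ is either zero or has larger valuation than the term with index $i_0$.

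Call $\lambda$ a *tie* if $\ell_{i,e}+\lambda r_i$ takes the same value for two indices $i\in I$. The slopes $r_i$ are distinct, so there are at most $(p-1)\binom K2$ ties. If $\lambda<p^l$ is not a tie, a unique term has least valuation, and therefore
$$v\big(\Lambda(\nabla)f(x_0)\big)<\psi.\tag5$$

*Step 3: many rough classes give many ties.* Let $E$ be the set of $k\in[0,p^l)$ for which $x_0+kp^a$ lies in a rough class of depth $a+l$. Let $E_\nu$ be the number of residues of $E$ modulo $p^\nu$. For $0\le\nu<l$, consider the polynomials
$$\Lambda=\sum_{k\in E}n_k(1+X)^k,$$
where the integers $n_k$ sum to zero on each residue class modulo $p^\nu$. They are divisible by $\omega_\nu$.

Modulo $p$ we have $\omega_{\nu+1}=X^{p^{\nu+1}}$. The images of these polynomials in $\mathbb F_p[X]/(X^{p^{\nu+1}})$ therefore form a space of dimension $E_{\nu+1}-E_\nu$. By Gaussian elimination, they realize that many distinct orders in $[p^\nu,p^{\nu+1})$. Summing over $\nu$ gives $|E|-1$ distinct orders below $p^l$.

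For each such $\Lambda$, the number $\Lambda(\nabla)f(x_0)=\sum_kn_kf(x_0+kp^a)$ has valuation at least $\psi$ by Step 1. By (5), all these orders are ties. Thus $|E|\le1+(p-1)\binom K2\le pK^2$. □

### 6.4. The recursion

For a family $\mathcal B$ of classes put $\|\mathcal B\|=\sum_{b\in\mathcal B}p^{-\varepsilon\operatorname{depth}(b)}$. For a non-zero sum $f$ define
$$\Phi(f)=1+\|\{b:b\text{ is rough for }f\}\|.$$
Sums of level $0$ have $\Phi=1$. Put $\kappa=(1-2^{-\varepsilon/2})^{-1}$.

Suppose $\mathcal B$ contains $\mathbb Z$ and is closed under taking parents. Let $\mathcal B^{+k}$ consist of the classes at most $k$ generations below a member. Then $\|\mathcal B^{+k}\|\le p^{k+1}\|\mathcal B\|$. Every other class descends from a member of $\mathcal B^{+k}$ that is $k-1$ generations below a class outside $\mathcal B$.

Let $f$ have level $j\ge1$. Let $\mathcal B$ consist of $\mathbb Z$ and the classes that are rough for some input. The parts of an auxiliary sum are multiples of inputs, so they have defect less than $1/p$ one generation below any class outside $\mathcal B$. By Lemma 3, the rough classes of each auxiliary sum have total weight at most
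$$\kappa p\|\mathcal B^{+2}\|\le\kappa p^4\|\mathcal B\|.$$
There are at most $(p-1)Kh^K\le(p-1)Kp$ auxiliary sums. Adding their rough classes to $\mathcal B$ gives a family $\mathcal B'$ with $\|\mathcal B'\|\le\kappa Kp^6\|\mathcal B\|$.

A class two generations below a class outside $\mathcal B'$ is settled. By Lemmas 4 and 5, at most $pK^2p^{\varepsilon l/2}$ of its descendants $l$ generations further down are rough for $f$. Hence
$$\Phi(f)\le1+\kappa pK^2\|\mathcal B'^{+3}\|\le2\kappa^2K^3p^{11}\|\mathcal B\|.$$
Choose $K$ so that $2\kappa^2K^3\le2^{\varepsilon K-11}$. Then, for every prime $p$,
$$\Phi(f)\le p^{\varepsilon K}\sum_{\text{non-zero inputs }g}\Phi(g).\tag6$$

Let $|f|\le t$, and iterate (6) down to level $0$. This produces at most $t$ chains of inputs. A step to a light input divides the number of terms by at least $p^c$, so a chain has at most $(\log_pt)/c$ such steps. Every other step lowers the level by $K$ or to zero, so there are at most $j/K+1$ of those. With $q=p^j$, we conclude that
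$$\Phi(f)\le p^{\varepsilon K}\,t^{1+6K^2}\,q^\varepsilon.$$

Now take $f(x)=F(\zeta_j^x)$ with $F$ as in Theorem 2. We may assume $f\ne0$. By Lemma 1(b), every isolated zero lies in a rough class of depth $j-1$. The number of isolated zeros is therefore at most
$$pq^\varepsilon\Phi(f)\le p^{1+\varepsilon K}\,t^{1+6K^2}\,q^{2\varepsilon}.$$
If $p\le t^{1/\varepsilon}$, this is at most $t^{O_\varepsilon(1)}q^{2\varepsilon}$.

If $p>t^{1/\varepsilon}$, all defects are at most $t-1<p$ by Lemma 1(c). By Lemma 1(b), each class then has at most $t-1$ rough children, and each rough class of depth $j-1$ contains at most $t-1$ zeros modulo $q$. There are thus at most $(t-1)^j\le q^\varepsilon$ isolated zeros.

Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 2. □
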